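# Bounds on the length of gauge series for generic statistical models on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loop series of Chertkov and Chernyak arises from a choice of gauge that removes every term with a loose end. We ask how many more terms another gauge can remove. The graphs are simple, the weights are generic, and a gauge is any invertible change of basis on each edge, possibly depending on all the weights. For the binary vertex model on a cubic graph with $n$ vertices and girth $g$, every gauge leaves at least $2^{n/4-n/(2g)}$ nonzero terms. If the graph is bipartite, $2^{n/2}$ terms suffice, while the loop series has about $1.902^n$. On hypercubic lattices of dimension at least two we obtain an exponential lower bound for every alphabet. For binary models on regular graphs of large degree, the Belief Propagation gauge is optimal to leading order. For the binary factor-graph model on a regular Tanner graph with $n$ bits of degree at least three and sufficiently large check degree, the minimum is exactly $2^n$.

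---

Belief Propagation (BP) computes the partition function of a model on a tree and approximates it on other graphs. Chertkov and Chernyak [1] made the approximation the first term of an exact finite series. They change the basis on every edge, which preserves the partition function but alters the individual terms. The BP equations select a gauge in which only generalized loops survive, that is, edge sets with no vertex of degree one. The same changes of basis underlie holographic algorithms [2,3].

This cancellation is the source of the loop series, and it is natural to ask how much further it can be pushed. A gauge has several free parameters per edge, and one vanishing entry of one weight can erase a constant fraction of all terms. In the single-loop example of [1], a suitable gauge leaves only one term (see the Appendix). Comparing the number of parameters with the number of terms therefore does not exclude a very short series on a large graph.

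The closest earlier work we know is by Watanabe and Fukumizu [4], who counted the terms in the BP gauge. Truncations and resummations in that gauge are studied in [5–7]. Other gauges have been optimized to improve variational bounds [8] or positivity [9], and a dimension count shows that not all vertex models can be gauged into dimer models [10]. We know of no earlier lower bound on the number of terms that holds over all gauges. We prove several such bounds here, and we exhibit gauges that are exponentially shorter than BP.

Our construction uses the classical normal form of a generic $2\times2\times2$ tensor [11]. Two of the lower bounds use the Lovász local lemma [12]. On cubic graphs the zeros are too dense for that lemma, and we instead match zeros to gauge parameters through a Jacobian. A similar passage from a Jacobian to a matching occurs in quantum satisfiability [13].

Section I defines the models and states the results. Section II treats the vertex models and Section III the factor-graph model. Section IV discusses what remains open.

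## I. Gauge series for the vertex and factor-graph models

### A. Models and gauges

Let $G=(V,E)$ be a finite simple graph. A *vertex model* has a variable $\sigma_e\in\{0,\dots,q-1\}$ on each edge and a complex weight $f_a$ at each vertex:
$$Z=\sum_{\sigma}\prod_{a\in V}f_a(\sigma_a).$$
Here $\sigma_a$ lists the variables at $a$. We take $q=2$ unless stated otherwise. The *factor-graph model* is the case in which $G$ is bipartite, with bits and checks, and each bit carries the indicator that all its variables are equal.

A *gauge* assigns a matrix $g_e\in GL_q(\mathbb C)$ to each edge. It acts by $g_e$ on the weight at one end and by $(g_e^{T})^{-1}$ at the other. The transformed weights $F_a$ satisfy
$$Z=\sum_\sigma\prod_{a\in V}F_a(\sigma_a).\tag{1}$$
The *length* of the gauge is the number of nonzero terms in (1). A *zero* at $a$ is a local pattern $x$ with $F_a(x)=0$, and the other patterns are *allowed*. A matrix is *monomial* if it only permutes and rescales the basis. Monomial gauges do not change the length.

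A statement holds for *generic* weights if it holds outside a proper algebraic subset. It then holds for almost all positive weights. The weights that admit a gauge of a given length form a constructible set. Hence the minimum length over all gauges has one value for generic vertex weights, which we call $N(G)$.

Let $L(G)$ count the generalized loops, including the empty one. Positive weights have a BP gauge, so $N(G)\le L(G)$ for binary models. By Lemma 1 below, all $L(G)$ terms of the loop series are generically nonzero.

### B. Bounds on the length

#### 1. Vertex models of degree three

Let $\nu(G)$ be the largest number of vertex-disjoint cycles in $G$.

**Theorem 1.** *For the binary vertex model on a simple graph of maximum degree three,*
$$N(G)\ \ge\ 2^{(|E|-|V|-\nu(G))/2}.\tag{2}$$
*In particular, a cubic graph with $n$ vertices and girth $g$ has $N(G)\ge 2^{n/4-n/(2g)}\ge 2^{n/12}$. If it is also bipartite, then $N(G)\le 2^{n/2}$.*

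For comparison, a connected cubic graph has [4]
$$L(G)=\Big(\tfrac{5+\sqrt5}{2}\Big)^{n/2}+\Big(\tfrac{5-\sqrt5}{2}\Big)^{n/2}.$$
On bipartite cubic graphs of growing girth, the growth rate per vertex can thus be lowered from $1.902\ldots$ to $\sqrt2$, but not below $2^{1/4}$.

#### 2. Vertex models on lattices

**Theorem 2.** *Let $q\ge2$ and $d\ge4$. Suppose that $G$ contains $t$ vertex-disjoint subgraphs, each consisting of $d$ edge-disjoint paths between two adjacent vertices whose degree in $G$ is $d$. Then*
$$N(G)\ge R^t,\qquad R=q^d-(2d-1)q(q-1)\ge q.$$
*In particular, the periodic hypercubic lattice of side $s\ge4$ and dimension $D\ge2$ has $N(G)\ge q^{\lfloor s/4\rfloor^D}$.*

#### 3. Vertex models of large degree

**Theorem 3.** *For the binary vertex model on a simple $d$-regular graph with $n$ vertices and $d\ge10$, both $N(G)$ and $L(G)$ have the form*
$$2^{|E|}\exp\!\big[-(1+O(d^22^{-d}))\,nd\,2^{-d}\big],$$
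*with an absolute implied constant.*

As $d$ grows, BP therefore achieves the largest possible reduction in the logarithm of the length, to leading order.

#### 4. Factor-graph model

**Theorem 4.** *Let $G$ be a simple bipartite graph with $n$ bits of degree $d\ge3$ and with checks of degree $k$, where*
$$2^k\ge 7k(kd-k+1).\tag{3}$$
*For the binary factor-graph model with generic check weights, every gauge has length at least*
$$2^n\Big(1+\frac1{2k^2}\Big)^{u},$$
*where $u$ is the number of bits incident to an edge with a non-monomial matrix. Hence the minimum length is exactly $2^n$, and only monomial gauges attain it. Moreover, $L(G)\ge[0.98(2^d-d)]^n$.*

*If $d=3$, condition (3) reads $k\ge11$, and the vertex model with generic weights at both bits and checks has $N(G)=2^n$.*

In the last case the loop series has at least $4.9^n$ terms, while the shortest series has exactly $2^n$.

## II. Derivation for the vertex models

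### A. Counting zeros

**Lemma 1.** *Let the weights on $U\subseteq V$ be generic. A gauge that is non-monomial on $j$ of the edges meeting $U$ creates at most $q(q-1)j$ zeros on $U$.*

*Proof.* Monomial matrices do not change the number of zeros, and neither does rescaling the new basis vectors. Up to rescaling, the bases on the $j$ edges form a variety of dimension $q(q-1)j$. For fixed bases, prescribing $c$ zeros imposes $c$ independent linear conditions. The weights that admit these zeros therefore have codimension at least $c-q(q-1)j$. There are finitely many choices of edges and zeros. ∎

A binary BP gauge has a zero at each pattern with exactly one $1$. These already number $2|E|$, so generically there are no others.

### B. Assigning zeros to edges

Write $x\oplus e$ for the binary pattern $x$ with its value on $e$ flipped. We shall assign each zero $x$ at $a$ to an edge $e$ at $a$. We then say that $a$ *holds* $(e,x_e)$.

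Consider a cycle $a_1,\dots,a_\ell$ with edges $e_i=a_ia_{i+1}$. Suppose that each $a_i$ has two zeros assigned to $e_i$, and that they differ exactly on $e_{i-1}$ and $e_i$. Both violate one equation $x_{e_{i-1}}+x_{e_i}=\beta_i$ over $\mathbb F_2$. We call the cycle *frustrated* if $\sum_i\beta_i=1$.

**Lemma 2.** *For generic binary weights and every gauge, the zeros can be assigned so that:*

- **(H1)** *if $x$ is assigned to $e$, then $x\oplus e$ is allowed;*
- **(H2)** *distinct zeros at one vertex give distinct pairs $(e,x_e)$;*
- **(H3)** *if one end of $e$ holds $(e,\varepsilon)$, the other does not hold $(e,1-\varepsilon)$;*
- **(H4)** *there is no frustrated cycle.*

*Proof.* Let $C$ be a set of positions $(a,x)$, and let $W_C$ be the space of weights vanishing on $C$. Consider the map $(g,F)\mapsto g^{-1}F$, from gauges times $W_C$ to all weights. By generic smoothness [14], its differential is surjective at every preimage of a generic point. There are finitely many sets $C$, so this applies to the zero set of every gauge. It follows that the Jacobian $J$ of the zeros, with respect to infinitesimal gauge transformations of $F$, has full row rank.

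Diagonal generators give zero columns of $J$. Each edge $e=ab$ has two other columns, indexed by $\varepsilon\in\{0,1\}$. Such a column has entry $F_a(x\oplus e)$ at the zeros $(a,x)$ with $x_e=\varepsilon$. It has entry $-F_b(x\oplus e)$ at the zeros $(b,x)$ with $x_e=1-\varepsilon$, and vanishes elsewhere. Choose a nonzero maximal minor. Each nonzero term in its expansion gives an assignment satisfying (H1)–(H3).

Suppose that such an assignment has a frustrated cycle. Reverse the cycle by assigning the two zeros at $a_i$ to $e_{i-1}$. The same columns are used. The product of entries is also unchanged, since in both cases the two zeros are flipped to the other two corners of the square they span.

Now alternate between the two assignments around the cycle. A zero at $a_i$ with $x_{e_i}=\varepsilon$ leads to the zero at $a_{i+1}$ with $x_{e_i}=1-\varepsilon$, which has $x_{e_{i+1}}=\varepsilon+\beta_{i+1}$. One full turn changes $\varepsilon$ by $\sum_i\beta_i=1$. The assignments therefore differ by a single $2\ell$-cycle, and their terms have opposite signs.

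Distinct frustrated cycles of one assignment share no zero. Indeed, a zero determines its partner, the two determine the preceding edge, and so on around the cycle. The cycles can thus be reversed independently, and all terms containing one cancel. Since the minor is nonzero, some term satisfies (H4). ∎

### C. Graphs of degree three

We first prove the upper bound in Theorem 1. View a generic weight of degree three as a pair of $2\times2$ matrices. Changes of basis on two edges make the first matrix the identity and the second diagonal, with distinct eigenvalues. A change on the third edge turns the pair into $\mathrm{diag}(1,0)$ and $\mathrm{diag}(0,1)$. The weight is now the equality indicator. In a bipartite cubic graph this can be done at all $n/2$ vertices of one class, which leaves at most $2^{n/2}$ terms.

The lower bound is proved by induction in a larger class.

#### 1. Systems and reductions

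A *system* is a simple graph of maximum degree three, whose edges may have lost one or both ends, together with zeros assigned according to (H1)–(H4). A *solution* gives values to all edges and avoids all zeros. Let $r$ be the number of edges minus the number of vertices. By Lemma 2, the bound (2) follows from the next statement.

**Proposition.** *Every system has at least $2^{(r-\nu)/2}$ solutions.*

A value $\varepsilon$ of $e$ is *safe* for $a$ if $a$ does not hold $(e,\varepsilon)$. Every value is safe for a missing end. A vertex *owns* an edge if it holds both values. By (H3), if $a$ holds $(e,\varepsilon)$, then $1-\varepsilon$ is safe for the other end. If $a$ owns $e$, both values are safe for the other end.

Two operations preserve (H1)–(H4). We may *delete* a vertex and keep its edges. We may also *fix* an edge at a value that is safe for its remaining ends. This removes the edge and keeps only the zeros having that value, none of which was assigned to it.

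A reduction produces $2^t$ smaller systems, possibly repeated, whose solution counts sum to at most the original count. Let $\rho$ be the average decrease of $r$. By convexity, the induction step is complete if
$$\rho\le2t,\qquad\text{or if}\qquad \rho\le2t+1\ \text{ and all vertices of some cycle are deleted.}\tag{4}$$
In the second case $\nu$ decreases by at least one. The empty system has one solution, so it suffices to find such a reduction in every nonempty system. In each step below we assume that the earlier steps do not apply.

We shall use the following count twice.

**Lemma 3.** *Let $B$ be a connected subgraph of minimum degree at least two. Suppose that each vertex of degree two in $B$ has at least two zeros assigned to edges of $B$, and each vertex of degree three in $B$ has at least four. Then $B$ is a cycle, and one of the following holds:*

*(i) each vertex holds exactly one value on each of its two cycle edges;*

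*(ii) for one orientation, each vertex owns its outgoing edge and holds nothing on its incoming edge.*

*Proof.* By (H2) and (H3), at most two zeros are assigned to any edge. The total on $B$ is therefore at most the sum of its degrees. So there is no vertex of degree three, and all the counts equal two. If a vertex owns a cycle edge, the next vertex holds nothing on it and must own the next edge. This gives (ii). Otherwise (i) holds. ∎

#### 2. Local reductions

**Step 1.** Delete a vertex without zeros ($t=0$, $\rho=-1$), or remove an edge without ends ($t=1$, $\rho=1$).

**Step 2.** Suppose that $a$ holds $(e,\varepsilon)$ and all its zeros have $x_e=\varepsilon$. Delete $a$ and fix $e$ at $1-\varepsilon$. Here $t=\rho=0$.

Every vertex now has at least two zeros, and by (H1) it has degree at least two.

**Step 3.** Suppose that a vertex of degree three has three zeros in one face of its cube of patterns. Name its edges $x,y,z$ and relabel the values so that these zeros are $100,101,110$. By (H1) and (H2), they are assigned to $x,y,z$ respectively. Thus $000$ and $111$ are allowed, and the vertex holds $(x,1),(y,0),(z,0)$.

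There is a further zero, since Step 2 does not apply. The pattern $010$ can only be assigned to $y$, and $001$ only to $z$. If both $010$ and $011$ are zeros, then $011$ can only be assigned to $x$. Up to exchanging $y$ and $z$, either $011$ is the only further zero or we are in one of these cases:

| Further zeros | Owned edges | Two allowed patterns |
|---|---|---|
| $010$ | $y$ | $001,\ 011$ |
| $010,\ 001$ | $y,z$ | $000,\ 011$ |
| $010,\ 011$ | $x,y$ | $001,\ 111$ |
| $010,\ 001,\ 011$ | $x,y,z$ | $000,\ 111$ |

Every value in the last column is safe for the other end of its edge. In each listed case, delete the vertex and branch on the two patterns. Then $t=1$ and $\rho=2$.

In the remaining case, the allowed patterns are the solutions of $x=yz$. We call such a vertex a *gate*, with output $x$ and inputs $y,z$. A gate has four zeros and holds a value on each of its edges.

#### 3. Equations at the remaining vertices

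We call every other vertex *linear*. For each of them we choose a linear equation over $\mathbb F_2$ whose solutions are all allowed.

Call two zeros *adjacent* if they differ on one edge only. By (H1), neither is assigned to that edge. By (H2), a vertex of degree two then has no adjacent zeros, so it has exactly two zeros. The following cases are therefore exhaustive.

- *Exactly two zeros, both assigned to $e$.* They differ on $e$ and, by (H1), on some other edge $e'$. Prescribe $x_e+x_{e'}$ so as to exclude both.
- *Exactly two zeros, assigned to distinct edges $e,e'$.* They differ on both edges, since Step 2 does not apply. Again prescribe $x_e+x_{e'}$.
- *At least three zeros, no two adjacent.* Nonadjacent patterns of opposite parity are antipodal, and any third pattern is adjacent to one of them. So all zeros have the same parity. Prescribe the opposite parity.
- *At least three zeros, including an adjacent pair, say $110,111$.* The pair is assigned to $x$ and $y$. No face contains three zeros, so every zero has $x=y$. Prescribe $x+y=1$. By (H1), at most one zero is assigned to $z$.

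An edge is *active* at a linear vertex if it occurs in the chosen equation. At a gate only the output is active, and the equation is $x=yz$. Every equation can be solved for any one active edge, given the other edges. The four cases also show the following.

- **(P1)** Every edge owned by a linear vertex is active there.
- **(P2)** If a linear vertex holds nothing on an active edge, then it owns an edge, and it holds a value on every other active edge.

**Step 4.** If an edge is active at $a$ and has no other end, delete $a$ and remove the edge. Every solution extends, and $t=\rho=0$.

The edges that are active at both ends divide the vertices into connected components, which we call *clusters*. An *exit* of a cluster is an edge that is active at one of its vertices and inactive at the other end. That other end may lie in the same cluster.

#### 4. Clusters with exits

**Step 5.** Suppose that every cluster has an exit. Choose one exit for each, and follow them to obtain distinct clusters $K_1,\dots,K_h$, where the exit of $K_i$ ends in $K_{i+1}$ cyclically. Take a spanning tree of each $K_i$ and direct it toward the exit. Every vertex of these clusters now has one outgoing edge, which is active there.

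Suppose first that one of the exits, say that of $K_h$, ends at a linear vertex. Delete all these clusters and remove their outgoing edges. A solution of the remainder extends by solving the equations in $K_1,\dots,K_h$ in turn, from the leaves to the exit. This is possible because no equation of $K_1$ needs the last exit as an input. Here $t=\rho=0$.

Otherwise all the chosen exits end at inputs of gates. The outgoing edges then contain a directed cycle $Q$ through a gate. We claim that $Q$ has a vertex $v$ that allows both values of its incoming edge, once its outgoing value is suitably chosen. Its third edge, if any, is either left arbitrary or fixed at a value safe for the other end.

Suppose that there is no such vertex. Consider any $v$ on $Q$.

- If $v$ has no third edge, or holds nothing on it, all its zeros are assigned to $Q$. There are at least two.
- If $v$ holds one value on its third edge, the other value is safe for both ends. At least two zeros have this value, because a single zero could be avoided by choosing the outgoing edge. These zeros are assigned to $Q$.
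- If $v$ owns its third edge, each value occurs in at least two zeros for the same reason. At least two of these four zeros are assigned to $Q$.

Lemma 3 applies to $Q$. A gate holds a value on every edge, so case (i) holds. Having four zeros, the gate then owns its third edge, which is an input. Setting that input and the output to $0$ allows both values of the other input. This contradiction proves the claim.

Delete the vertices of $Q$, remove its edges, and fix the third edge of $v$ if required. To extend a solution, set the outgoing edge of $v$ and solve the equations around $Q$. The value returning to $v$ is allowed. Thus $t=0$ and $\rho\le1$, and a cycle has been deleted.

#### 5. A cluster without exits

It remains to treat a cluster $K$ with no exit. Its gates are its leaves, and its linear vertices have degree at least two in $K$.

No gate in $K$ owns its output. Otherwise, follow that edge. Its other end holds nothing on it, so that end is linear. By (P1) and (P2), it owns an active edge, which we follow in turn. This walk stays in $K$ and never stops. It cannot enter a gate, and by (P2) it cannot revisit a linear vertex. This is impossible in a finite graph. Hence the output value $0$ is safe for every gate of $K$.

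**Step 6.** Suppose that $K$ has $j\ge2$ gates, and let $\gamma$ be its cycle rank. Rooting a spanning tree at a gate shows that the linear equations of $K$ are independent. They have $2^t$ solutions on the edges of $K$, with $t=\gamma+j-1$. Flipping a path between two gates preserves these equations. Each gate therefore has output $1$ in exactly half of the solutions.

Branch on these solutions. Delete the linear vertices and the gates with output $1$, and fix the edges of $K$. At each deleted gate, also fix both inputs at $1$. These values are safe for the other ends by (H3). If two deleted gates share an input, (H3) also shows that they prescribe the same value.

Removing the edges and linear vertices of $K$ lowers $r$ by $t$. Each deleted gate lowers it by at most one more. Hence $\rho\le t+j/2\le2t$.

**Step 7.** Suppose that $K$ has at most one gate. Its tree of 2-edge-connected components then provides a component $B$ that contains a cycle and is joined to the rest of $K$ by at most one edge. All vertices of $B$ are linear. If the joining edge exists, call it $e$ and call its end in $B$ $b$. Let $\gamma\ge1$ be the cycle rank of $B$.

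Each edge of $B$ occurs in exactly two equations of $B$. For a given value of $e$, these equations are therefore consistent exactly when their sum reads $0=0$. They then have $2^\gamma$ solutions. If $e$ exists, exactly one of its values makes them consistent.

If $e$ is absent and the equations are consistent, delete $B$ and remove its edges. If $e$ exists and its consistent value is safe for the far end, do the same and fix $e$. In both cases $t=\gamma$ and $\rho\le\gamma$.

In the remaining cases, give $e$, if it exists, its inconsistent value. The far end holds the other value, so this one is safe for $b$. Call a pattern on the $B$-edges of a vertex *odd* if it violates the equation there. Call the vertex *rigid* if all its odd patterns are zeros for some value of its edge outside $B$ that is safe for it. For $b$ we use only the value just chosen. For a vertex with no outside edge, no value is needed.

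Suppose that every vertex of $B$ is rigid. The zeros witnessing this are assigned to edges of $B$, so Lemma 3 applies. In case (i), give each edge the value held by neither end. This avoids all the witnessing zeros, so it satisfies all the equations, although they are inconsistent. In case (ii), $B$ is a frustrated cycle, contrary to (H4).

Hence some vertex $v$ is not rigid. Delete $B$ and remove its edges, leaving $e$ unfixed. If $v$ holds a value on an inactive edge, fix that edge at the other value. By (P1) and (H3), this value is safe for both ends.

Consider a solution of the remainder. If it gives $e$ its consistent value, it extends in $2^\gamma$ ways. Otherwise choose an allowed odd pattern at $v$, which exists because $v$ is not rigid. The graph $B-v$ is connected, since a 2-edge-connected graph of maximum degree three has no cut vertex. Its equations now sum to $0=0$, so they have $2^{\gamma+1-\deg_Bv}$ solutions.

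- If $\deg_Bv=2$, then $t=\gamma-1$ and $\rho\le\gamma\le2t+1$.
- If $\deg_Bv=3$, then $\gamma\ge2$, $t=\gamma-2$ and $\rho=\gamma-1\le2t+1$.

A cycle has been deleted, so (4) holds. This proves the Proposition. For a cubic graph, $|E|-|V|=n/2$ and $\nu\le n/g$, which completes Theorem 1. ∎

### D. Lattices

We prove Theorem 2. First, $R\ge q$ because
$$q^{d-1}-1\ge(q-1)(2^{d-1}-1)\ge(q-1)(2d-1).$$
Let $a_i,b_i$ be the two distinguished vertices of the $i$-th subgraph. Take generic weights and a gauge of length $N=N(G)$. Let $W_a$ be the space of weights at $a$ whose transforms in this gauge vanish wherever $F_a$ does. Exactly $2d-1$ edges meet $\{a_i,b_i\}$, so Lemma 1 gives
$$\operatorname{codim}W_{a_i}+\operatorname{codim}W_{b_i}\le q^d-R.\tag{5}$$

Keep the weights $f'$ at all other vertices fixed. The partition function defines a bilinear form on
$$\Big(\bigotimes_iW_{a_i}\Big)\times\Big(\bigotimes_iW_{b_i}\Big).$$
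Only the $N$ surviving configurations of (1) contribute to it. Each contributes a form of rank at most one, so the rank is at most $N$.

Let $Y$ be the set of all $f'$ for which some subspaces satisfying (5) give rank at most $N$. The rank condition is closed, and projection along a product of Grassmannians preserves closed sets [14]. Thus $Y$ is Zariski closed. It contains generic $f'$, so it contains every $f'$.

Choose $f'$ to transmit a value unchanged along each of the given paths and to force $0$ on every other edge. Then
$$Z=\prod_i\langle f_{a_i},f_{b_i}\rangle,$$
where each factor is a nondegenerate pairing of spaces of dimension $q^d$. On any subspaces satisfying (5), each factor has rank at least $R$. Ranks multiply under tensor products, so $N\ge R^t$.

For the lattice, take $\lfloor s/4\rfloor^D$ disjoint translates of the box $\{-1,0,1,2\}^D$. The origin and its neighbor $(1,0,\dots,0)$ are joined by their edge and by $2D-2$ paths of length three. One more path runs in the first two coordinates through the corners
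$$(0,0),\ (-1,0),\ (-1,2),\ (2,2),\ (2,0),\ (1,0).$$
These $2D$ paths are edge-disjoint and lie in the box. ∎

### E. Large degree

We use the local lemma in the following form [12]. Suppose that each event $A_a$ is independent of the family of all events not adjacent to it in a given graph. Suppose also that there are numbers $y_a\in[0,1)$ with
$$\Pr(A_a)\le y_a\prod_{b\sim a}(1-y_b).$$
Then no event occurs with probability at least $\prod_a(1-y_a)$. Moreover, $A_a$ has probability at most $y_a$ conditional on the failure of any set of other events.

To prove Theorem 3, put $p=d2^{-d}$ and $\eta=2dp\le1/4$. Fix any gauge and choose $\sigma$ uniformly. Let $A_a$ be the event that $\sigma_a$ is one of the $c_a$ zeros at $a$. Lemma 1 gives $c_a\le2d$ and $\sum_ac_a\le dn$.

Set $y_a=(1+4\eta)c_a2^{-d}$. Then $\sum_{b\sim a}y_b\le2\eta$, and $(1+4\eta)(1-2\eta)\ge1$. The local lemma gives
$$N(G)\ge2^{|E|}\exp[-(1+O(\eta))np].$$

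For the opposite bound take the BP zeros, so that $\Pr(A_a)=p$ and $y_a\le2p$. Order the vertices. Let $T$ be the event that $A_c$ fails for every earlier vertex $c$ not adjacent to $a$. Then $\Pr(A_a\mid T)=p$.

Given one edge at $a$ and all edges not at $a$, the event $A_a$ has probability at most $2p$. For a neighbor $b$ it follows that
$$\Pr(A_a\cap A_b\mid T)\le2p\Pr(A_b\mid T)\le4p^2.$$
Conditional on the failure of all earlier events, $A_a$ therefore has probability at least $p-4dp^2$. Hence
$$N(G)\le L(G)\le2^{|E|}(1-p+4dp^2)^n,$$
which matches the lower bound. ∎

## III. Derivation for the factor-graph model

### A. Allowed patterns at a bit

Write $\bar x$ for the pattern with every value of $x$ flipped.

**Lemma 4.** *Let $F$ be a gauge transform of the equality indicator on $d\ge3$ binary edges. Its allowed patterns include either a pair $x,\bar x$ or four patterns $(0,\tau),(0,\bar\tau),(1,\tau'),(1,\bar\tau')$. If only two patterns are allowed, all $d$ gauge matrices are monomial.*

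*Proof.* Consider the $2\times2$ matrix
$$M_{st}=\sum_{\tau\in\{0,1\}^{d-1}}(-1)^{|\tau|}F(s,\tau)F(t,\bar\tau).$$
It contracts two copies of $F$ with the alternating form on $d-1$ edges. Matrices $g_1,\dots,g_d$ acting on $F$ therefore replace $M$ by $(\prod_{i\ge2}\det g_i)\,g_1Mg_1^T$. For the equality indicator $M$ is invertible, so it is invertible in every gauge. If no pair $x,\bar x$ is allowed, then $M$ is diagonal. Both diagonal entries are then nonzero, which gives the four patterns.

Suppose that only $x$ and $\bar x$ are allowed. Since $d-1\ge2$, contracting one edge with a nonzero covector gives a product tensor exactly when the covector lies on a coordinate axis. This holds both before and after the gauge transformation. Each gauge matrix therefore permutes the axes. ∎

### B. Counting the terms

We prove Theorem 4. Condition (3) implies $k\ge11$. Put
$$\delta=\frac2{k^2},\qquad\theta=\frac{1+\delta}2,\qquad\Delta=k(d-1),\qquad y=2\mathrm e\,k\theta^k.$$
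Since $2\mathrm e^{1+2/k}<7$, condition (3) gives $y\le7k2^{-k}\le1/(\Delta+1)$. Consequently,
$$(1-y)^\Delta\ge\frac1{\mathrm e},\qquad(1-y)^{d/k}\ge1-\frac3{2k^2}.\tag{6}$$

Fix a gauge. Choose an allowed pattern independently at each bit, as follows.

- If all its matrices are monomial, choose either of its two patterns with probability $1/2$.
- Otherwise, if a pair $x,\bar x$ is allowed, give each probability $(1-\delta)/2$. Give probability $\delta$ to a third allowed pattern, which exists by Lemma 4.
- Otherwise, choose uniformly among the four patterns of Lemma 4.

Each edge takes either value with probability at most $\theta$. Each complete configuration has probability at most $2^{-n}(1-\delta)^u$.

Suppose that the check $\alpha$ has $j_\alpha$ non-monomial edges. By Lemma 1 it has at most $2j_\alpha$ zeros. Its edges come from distinct bits, so it sees a zero with probability at most
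$$2j_\alpha\theta^k=y_\alpha/\mathrm e,\qquad y_\alpha=\frac{j_\alpha}{k}\,y.$$
It shares a bit with at most $\Delta$ other checks. By (6), the local lemma applies. Since $\sum_\alpha j_\alpha\le du$, no check sees a zero with probability at least
$$\prod_\alpha(1-y_\alpha)\ge\prod_\alpha(1-y)^{j_\alpha/k}\ge\Big(1-\frac3{2k^2}\Big)^u.$$
Dividing by the largest probability of a configuration shows that the length is at least
$$2^n\left(\frac{1-3/(2k^2)}{1-2/k^2}\right)^u\ge2^n\Big(1+\frac1{2k^2}\Big)^u.$$
Monomial gauges have length $2^n$, so they are exactly the minimizers.

To count generalized loops, choose at each bit one of the $2^d-d$ patterns that do not contain exactly one $1$, uniformly. An edge is $0$ with probability at most $1/2$. A check therefore sees exactly one $1$ with probability at most $2k2^{-k}\le y/\mathrm e$. There are $dn/k$ checks, so the local lemma and (6) give
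$$L(G)\ge(2^d-d)^n\Big(1-\frac3{2k^2}\Big)^n\ge[0.98(2^d-d)]^n.$$

Finally, let $d=3$ and let the bit weights be generic too. The construction in Section II C turns all of them into equality indicators. That gauge depends only on the bit weights and acts invertibly on the check weights, which therefore remain generic. The bound just proved gives $N(G)=2^n$. ∎

## IV. Conclusions

The quality of the BP gauge, measured by the number of terms, depends on the degrees. For binary vertex models of large regular degree it is optimal to leading order. On bipartite cubic graphs, and on the Tanner graphs of Theorem 4, it is exponentially longer than necessary. On all these graphs, and on hypercubic lattices, no gauge gives a series of subexponential length for generic weights.

The bounds count the exactly nonzero terms of (1) under invertible gauges. They do not restrict approximate truncation, resummation, or special weights.

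We have not determined the optimal exponent for cubic graphs. On bipartite cubic graphs of growing girth, $n^{-1}\log_2N(G)$ lies between $1/4-o(1)$ and $1/2$. Theorem 4 shows that turning the degree-three vertices of one class into equality indicators is exactly optimal when the other class is regular of degree at least eleven. Whether this remains true down to degree three is open.

## Appendix: One term for the single loop

For the model of [1] with two bits and two checks, $Z=\operatorname{tr}(AB)$, where $A$ and $B$ are $2\times2$ matrices. The loop series consists of the two eigenvalues of $AB$.

For generic weights, change the basis at one bit so that the two matrices become $I$ and $M=AB$. A simultaneous change at both bits preserves $I$ and conjugates $M$. Choose a vector $v$ that is not an eigenvector of $M$. In the basis $v,Mv$, the diagonal of $M$ is $(0,\operatorname{tr}M)$. The series now has a single nonzero term, equal to $Z$.
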